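# The Price of a Single Ability: A Sharp Exchange Rate Between Microstates and Dimensions in Long Logistic Tests with Bounded Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

A unidimensional item response model with unrestricted item characteristic curves (ICCs) can reproduce any response distribution. The classical restriction is itemwise monotonicity. The Microstate Response Model (MiRM) of Lee and Jo (2026) replaces it with finitely many latent states per item and a test-level condition, Perfect-Response Monotonicity (PRM). We determine when such a model can hide additional dimensions.

Consider a long compensatory logistic test with $J$ items and a fixed number $D\ge2$ of traits. Assume bounded item parameters, nondegenerate loadings, and a trait density bounded above and below on a cube. For $L$ between a constant and $J/\log^3J$, order $(JL)^{(D-1)/2}$ microstates per item are necessary and sufficient for a MiRM with a free prior to reproduce the test within total variation distance $e^{-L}$. The lower bound holds for arbitrary ICCs, with their mean variation in place of the state count. For sample sizes $N$ between a fixed power of $J$ and $\exp\{J/(2\log^3J)\}$, unidimensionality can therefore be refuted exactly up to a state count of order $(J\log N)^{(D-1)/2}$.

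For state counts $S$ between a constant and a small multiple of $J^{(D-1)/2}$, the best fit loses order $JS^{-2/(D-1)}$ in expected log-likelihood, with or without PRM and a normal prior. A fixed share of its items have order $S$ dips, even if every true item is monotone.

## 1. Introduction

Item response theory (IRT) usually summarizes a respondent by one number. Whether one number is enough appears to be an empirical question, but it becomes one only after the items are restricted. Suppes and Zanotti (1981) showed that local independence alone excludes no distribution of finitely many binary responses, because the latent variable can encode the entire response pattern. Levine (2003) studied unidimensional models equivalent to a given smooth multidimensional one.

The traditional restriction is that every ICC be nondecreasing. It has observable consequences (Holland & Rosenbaum, 1986), and it allows unidimensionality to be characterized for infinite item pools (Junker & Ellis, 1997). Stout (1990) and Junker (1993) showed that monotonicity of an average over items can suffice to order respondents in long tests. Such a condition admits items on which intermediate learners do worse than beginners.

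Lee and Jo (2026) built a practical model for these items. MiRM divides each response into latent microstates, and its ICCs can have dips. PRM gives the ability scale a direction. On PISA data, the authors found dips, and they observed that the fitted ability path folds back through the space of domain abilities when PRM is removed. They also noted that item shape can be exchanged with extra dimensions, latent classes, and local dependence, as Liao et al. (2026) found for asymmetry and dimensionality. They ended by asking which features of a test can be reduced to one ability.

With enough microstates, every feature can. The question is therefore how many are needed, and whether PRM changes the number. We answer it with three results for long logistic tests with bounded traits and nondegenerate loadings.

1. At accuracy $e^{-L}$, each additional dimension multiplies the necessary and sufficient number of microstates by $\sqrt{JL}$, up to constants, when the prior is free. The range of $L$ extends to $J/\log^3J$.
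2. This yields the order of the exact boundary for testing unidimensionality without monotonicity, once the sample size exceeds a fixed power of $J$.
3. Below that boundary, nearly optimal fits with more than a constant number of states turn hidden dimensions into dips. PRM and a normal prior do not prevent this.

The closest mathematical work lies outside IRT. Ehler et al. (2021) approximated measures by measures on curves, and Kim et al. (2019) used path lengths to study the estimation of manifold dimension. Ma et al. (2024) found sharp rates for approximation by finite Gaussian mixtures. For the true-score problem of Lord (1969), Vinayak et al. (2019) obtained the resolution $(J\log N)^{-1/2}$ when all items share one success probability. In these problems the noise is absent or its law is known. Here the competing model chooses $J$ unrelated ICCs, and so it also chooses the noise law at every ability. Our main new tool removes that unknown noise (Theorem 3.2).

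Sections 2 and 3 define the two kinds of model and give the exchange rate and the testing boundary. Section 4 treats dips, Section 5 treats latent classes and testlets, and Section 6 discusses implications and limitations. Longer proofs are in Appendix A.

## 2. The Unidimensional Model

Let $\mathbf X\in\{0,1\}^J$ be a response pattern. For $p\in[0,1]^J$, let $P_p$ be the law of independent responses with success probabilities $p_j$. A *unidimensional model* consists of ICCs $p(\theta)=(p_1(\theta),\ldots,p_J(\theta))$ and a prior $\nu$ on $\mathbb R$. We write $Q$ both for the model and for its response distribution,

$$Q=\int P_{p(\theta)}\,\nu(d\theta).$$

The total variation distance is $d(P,Q)=\max_E|P(E)-Q(E)|$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. Coupling the items one at a time gives $d(P_p,P_q)\le|p-q|_1$.

### 2.1 Microstates and Mean Variation

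A MiRM item has

$$p_j(\theta)=\frac{Z_j^+(\theta)}{Z_j^+(\theta)+Z_j^-(\theta)},\qquad Z_j^\pm(\theta)=\sum_{s\in\mathcal S_j^\pm}e^{-\alpha_s\theta+\delta_s}.$$

Each term is a *microstate*, and the item logit is $A_j=\log(Z_j^+/Z_j^-)$. Let $\mathcal M_S$ be the class of MiRMs with at most $S$ microstates per item, unrestricted slopes and offsets, and any prior.

The *variation* of an ICC is its total rise plus its total fall. Let $V(Q)$ be the mean variation of the $J$ items, and let $\mathcal U_S$ contain all unidimensional models with $V(Q)\le S$. Every monotone model belongs to $\mathcal U_1$. No smoothness is assumed in $\mathcal U_S$.

**Lemma 2.1 (length of an ability path).**

(a) An ICC with $S$ microstates has variation at most $S-1$. Hence $\mathcal M_S\subset\mathcal U_S$.

(b) For $Q\in\mathcal U_S$ and $r>0$, the ability axis splits into at most $S/r+1$ sets, within each of which $|p(\theta)-p(\theta')|_1\le Jr$.

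*Proof.* A nonconstant ICC equals $t$ where the exponential sum $(1-t)Z^+-tZ^-$ vanishes. By Rolle's theorem, this happens at most $S-1$ times. Integrating the number of solutions over $t\in(0,1)$ gives the variation and proves (a). For (b), let $v(\theta)\in[0,S]$ be the mean variation accumulated on $(-\infty,\theta]$, and group abilities by $\lfloor v(\theta)/r\rfloor$. ∎

### 2.2 Perfect-Response Monotonicity

PRM requires the all-correct probability to be nondecreasing in $\theta$ and the all-wrong probability to be nonincreasing. Equivalently,

$$\sum_j(1-p_j)A_j'\ge0,\qquad\sum_jp_jA_j'\ge0.\tag{2.1}$$

Whenever we impose PRM, we impose it at every $\theta\in\mathbb R$.

## 3. The Multidimensional Test

Fix $D\ge2$ and a constant $H\ge1$. A *regular test* is a response distribution

$$P=\int P_{p(\eta)}\,\pi(\eta)\,d\eta,\qquad p_j(\eta)=\frac1{1+e^{-(a_j^{\mathsf T}\eta-b_j)}},$$

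that satisfies three conditions:

- **(R1)** $|a_j|\le H$ and $|b_j|\le H$ for every item.
- **(R2)** The smallest eigenvalue of $J^{-1}\sum_ja_ja_j^{\mathsf T}$ is at least $1/H$.
- **(R3)** $\pi$ is a density on $[-1,1]^D$ with $1/H\le\pi\le H$.

Condition (R2) says that the test measures every direction of the trait space. The traits may be dependent, and their density need not be smooth. A *normal test* satisfies (R1) and (R2) and has $\eta\sim\mathcal N(0,I_D)$.

Below, $c$ and $C$ are positive constants that depend only on $D$ and $H$ and may change between occurrences. **All results assume that $J$ exceeds such a constant.**

### 3.1 The Exchange Rate

**Theorem 3.1 (exchange rate).** Let $P$ be a regular test and let $C\le L\le J/\log^3J$.

(i) Every unidimensional model with $d(P,Q)\le e^{-L}$ has
$$V(Q)\ge c\,(JL)^{(D-1)/2}.$$

(ii) Some MiRM, with a suitable prior and at most $C(JL)^{(D-1)/2}$ microstates per item, has $d(P,Q)\le e^{-L}$.

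(iii) The MiRM in (ii) can be required to satisfy PRM if $CL(JL)^{(D-1)/2}$ microstates are allowed.

For a normal test, (i) holds unchanged, and (ii) holds with $JL^2$ in place of $JL$.

By Lemma 2.1, parts (i) and (ii) determine the least state count up to constants. At a fixed small error, two traits cost order $\sqrt J$ microstates per item and three traits cost order $J$. For regular tests these orders are the same under PRM. Moreover, no other family of ICCs achieves the same accuracy with mean variation of smaller order.

The construction replaces the trait space by parallel lines spaced about $(JL)^{-1/2}$ apart. Along each line every item is a two-parameter logistic (2PL) item, so a line costs two microstates. The ability path visits the lines in turn.

The lower bound must detect the gaps left by any shorter path. When $L$ is large, these gaps can be much narrower than the measurement error $J^{-1/2}$.

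### 3.2 True Subscores Below the Measurement Error

Choose weights $w_j\in\mathbb R^D$ with $|w_j|\le1$, and define the vector of *true subscores*

$$m(p)=\frac1J\sum_jw_jp_j.$$

The next theorem estimates functions of $m(p)$ with small bias, even if they oscillate on a scale finer than the measurement error.

**Theorem 3.2 (deconvolution for heterogeneous items).** Fix $\kappa$. Let $\mathcal C\subset[0,1]^J$ contain at most $J^\kappa$ points, and let $0<K\le J/\log^{3/2}J$. Suppose that $g:\mathbb R^D\to\mathbb R$ satisfies $\sup|\partial^\alpha g|\le K^{|\alpha|}$ for every multi-index $\alpha$, where $|\alpha|$ is its order. Then there is a statistic $f(\mathbf X)$ such that

$$\max|f|\le e^{4DK^2/J},\qquad\bigl|E_{P_p}f-g(m(p))\bigr|\le\frac{C}{\sqrt{\log J}}$$

for every $p$ within $\ell_1$ distance 1 of $\mathcal C$. Here $C$ and the lower limit on $J$ depend only on $D$ and $\kappa$.

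The statistic uses a random half of the items to select a preliminary probability vector from $\mathcal C$. It then applies one correction factor for each remaining item. The product form makes the error caused by the unknown noise law quadratic in the preliminary error.

### 3.3 Testing Unidimensionality

**Theorem 3.3 (testing boundary).** Suppose that $N$ independent respondents answer all items, where

$$J^C\le N\le\exp\{J/(2\log^3J)\}.$$

Let the null hypothesis be either $\mathcal M_S$ or $\mathcal U_S$, and let the alternative be the class of all regular tests.

(i) If $S\le c(J\log N)^{(D-1)/2}$, some procedure has both error probabilities at most $1/N$, uniformly over the two hypotheses.

(ii) If $S\ge C(J\log N)^{(D-1)/2}$, every procedure of level $\alpha$ has power at most $\alpha+1/N$ against every regular test.

Thus, a single ability remains refutable when ICCs are allowed many dips. A larger sample extends this range only slowly. With two traits, the boundary grows as $\sqrt{\log N}$.

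## 4. Dips Under Perfect-Response Monotonicity

Applied models have few microstates and are compared by likelihood. The relevant loss is then the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$, the expected log-likelihood lost per respondent.

**Theorem 4.1 (likelihood value of microstates).** Let $P$ be a regular test and let $1\le S\le cJ^{(D-1)/2}$.

(i) Every $Q\in\mathcal U_S$ has $\mathrm{KL}(P\|Q)\ge cJS^{-2/(D-1)}$.

(ii) If also $S\ge C$, some $Q\in\mathcal M_S$ satisfies PRM, has the prior $\mathcal N(0,1)$, and has $\mathrm{KL}(P\|Q)\le CJS^{-2/(D-1)}$.

Monotone models lose order $J$. A sufficiently large constant number of microstates removes any prescribed fraction, less than one, of that loss. Part (ii) uses the prior and the constraint adopted by Lee and Jo, and neither changes the order of the optimum.

**Corollary 4.2 (dimensions appear as dips).** Let $P$ be regular and let $C\le S\le cJ^{(D-1)/2}$. Consider $\mathcal M_S$, with or without PRM and with or without the standard normal prior. In any member whose divergence from $P$ is at most twice the infimum over the class, at least $cJ$ items each have at least $cS$ strict local minima.

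*Proof.* Apply Theorem 4.1(i) with $\max\{V(Q),1\}$ in place of $S$, and compare with (ii). For large $S$ this gives $V(Q)\ge c_1S$, where $c_1$ is a constant. Each variation is at most $S$, so at least $c_1J/2$ items have variation at least $c_1S/2$. A MiRM curve with $k$ strict local minima has at most $2k+2$ monotone pieces, and hence variation at most $2k+2$. ∎

Regular tests include those with nonnegative loadings. The dips therefore occur even when every true item is nondecreasing in every trait.

## 5. Relations to Existing Models

Latent classes (Mislevy & Verhelst, 1990) and testlets (Bradlow et al., 1999) can be placed on the same scale.

**Proposition 5.1 (classes and testlets).**

(a) Consider a mixture of $G$ unidimensional 2PL tests, each with its own item parameters and prior. Members of $\mathcal M_{2G}$ approximate it arbitrarily well in total variation.

(b) Let $J$ be even. Suppose that, given $\eta\in[-1,1]^D$, the pairs $(X_{2i-1},X_{2i})$ are independent. Suppose also that each pair's law is $H$-Lipschitz in $\eta$ with respect to $d$, and that its conditional covariance is at least $1/H$ in absolute value. Then $d(P,Q)\le1/2$ implies $V(Q)\ge e^{cJ}$.

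(c) Members of $\mathcal M_{2^{J+1}}$ approximate every response distribution arbitrarily well.

**Table 1.** Cost of reduction to one ability with a free prior

| Generating structure | Accuracy | Microstates per item |
|---|---|---|
| $G$ latent 2PL classes | Any positive error | At most $2G$ |
| Regular test with $D$ traits | $e^{-L}$, as in Theorem 3.1 | Order $(JL)^{(D-1)/2}$ |
| Dependent pairs, as in (b) | Any error in $(0,1/2]$ | Between $e^{cJ}$ and $2^{J+1}$ |

The three costs are constant, polynomial, and exponential in test length. Each concerns the joint distribution of all responses. They therefore differ from the relations in Lee and Jo (2026), which represent one mixture ICC exactly or count the dimensions that a path spans.

## 6. Discussion

### 6.1 On Microstates and PRM

Itemwise monotonicity does two jobs: it orients the ability path, and it limits the path's length. PRM does the first job, and our results agree with the guarantees that Lee and Jo prove for it. The second job falls to the number of microstates.

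The reason is visible in the construction. One item that is almost surely wrong can control the all-correct probability, and one that is almost surely correct can control the all-wrong probability. Passing these roles from item to item leaves the other ICCs free to sweep through the trait space.

### 6.2 Implications for Practice

A likelihood gain from dips does not by itself show that the dips belong to the items. Corollary 4.2 concerns the population optimum, so validation on new respondents does not remove the ambiguity. Evidence from option choices or response processes remains useful for separating the explanations.

A claim of unidimensionality should also be accompanied by a bound on ICC complexity. The mean variation is a natural quantity to report, because it is unchanged by monotone rescaling of ability and can be computed for any fitted model.

### 6.3 Limitations

The results concern long dichotomous tests with complete responses. We have not evaluated the constants, and we draw no conclusion about particular PISA items. The constructions use very large slopes, so they do not settle what happens under a fixed slope bound. Theorem 3.1(ii) and (iii) choose the prior freely, whereas Theorem 4.1(ii) uses the normal prior.

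The bounds for normal tests, and those under PRM at very high accuracy, differ by powers of $L$. Finally, the procedure in Theorem 3.3 establishes a statistical limit and is not computationally efficient.

## Appendix A. Proofs

### A.1 Deconvolution

*Proof of Theorem 3.2.* Consider the Banach space of smooth functions on $\mathbb R^D$ with finite norm $\|h\|=\sup_\alpha K^{-|\alpha|}\sup|\partial^\alpha h|$. Then $\|g\|\le1$. The operator $u\cdot\nabla$ has norm at most $K|u|_1$, and Taylor's theorem shows that $e^{u\cdot\nabla}$ is translation by $u$.

These operators commute. If $K|u_j|_1\le1/2$ for every $j$, the logarithmic series gives

$$\prod_j(1+u_j\cdot\nabla)=e^{(\sum_ju_j)\cdot\nabla}e^{\Xi},\qquad\|\Xi\|\le K^2\sum_j|u_j|_1^2,\tag{A.1}$$

where $\Xi=\sum_j[\log(1+u_j\cdot\nabla)-u_j\cdot\nabla]$.

**The statistic.** Let $\xi_j\in\{0,1\}$ be independent fair coins, independent of $\mathbf X$, and put $Y_j=2(1-\xi_j)X_j$. Let $\hat p$ minimize $|Y-q|$ over $q\in\mathcal C$, with ties broken in a fixed order. Define

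$$\tilde f(\mathbf X,\xi)=\Bigl[\prod_j\Bigl(1+\frac2J\xi_j(X_j-\hat p_j)\,w_j\cdot\nabla\Bigr)g\Bigr]\bigl(m(\hat p)\bigr),$$

and let $f$ be its average over $\xi$. Here $|u_j|_1\le2\sqrt D/J$, so (A.1) applies for large $J$ and gives $|f|\le e^{4DK^2/J}$.

**Its conditional mean.** Given $(\xi,Y)$, the vector $\hat p$ is fixed, and the responses with $\xi_j=1$ remain independent with means $p_j$. Since $\tilde f$ is multilinear in these responses, its conditional mean is obtained by replacing $X_j$ with $p_j$. Write $\Delta=p-\hat p$. The translation in (A.1) then moves $m(\hat p)$ to

$$\mu=m(\hat p)+\frac2J\sum_j\xi_j\Delta_jw_j=m(p)+\frac1J\sum_j(2\xi_j-1)\Delta_jw_j.$$

Consequently,

$$\bigl|E[\tilde f\mid\xi,Y]-g(m(p))\bigr|\le e^{4DK^2|\Delta|^2/J^2}-1+\sqrt D\,K|\mu-m(p)|.\tag{A.2}$$

**The preliminary error.** The coordinates of $Y-p$ are independent and centered, and each lies in an interval of length 2. The same holds for the variables $2\xi_j-1$. Let $\tau\ge1$. By Hoeffding's inequality, with probability at least $1-2(D+1)J^\kappa e^{-\tau}$, every $q\in\mathcal C$ satisfies

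$$|\langle Y-p,p-q\rangle|\le\sqrt{2\tau}\,|p-q|,\qquad\Bigl|\sum_j(2\xi_j-1)(p_j-q_j)w_j\Bigr|\le\sqrt{2D\tau}\,|p-q|.$$

Choose $q_0\in\mathcal C$ with $|p-q_0|\le1$. On this event, expanding $|Y-\hat p|^2\le|Y-q_0|^2$ gives

$$|\Delta|^2\le1+2\sqrt{2\tau}\,(|\Delta|+1).$$

Hence $|\Delta|^2\le C\tau$ and $J|\mu-m(p)|\le C\tau$. For every $t\ge0$, both quantities are therefore at most $C(\log J+t)$ with probability at least $1-e^{-t}$.

Since $(K/J)^2\log J\to0$, integrating (A.2) bounds the bias by

$$C(K/J)^2\log J+C(K/J)\log J\le C/\sqrt{\log J}.\qquad∎$$

### A.2 Lower Bounds

The proofs use only two properties of the random vector $p=p(\eta)$. For a constant $\kappa\ge1$:

- **(S1)** Its range is covered by $J^\kappa$ balls of $\ell_1$ radius 1.
- **(S2)** For suitable weights, the law of $m(p)$ dominates a measure of mass $1/\kappa$ with density at most $\kappa$.

The lower bounds thus extend to every locally independent model with these properties.

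Regular and normal tests have both. The at most $J^2$ hyperplanes $p_j(\eta)=k/J$, with $a_j\ne0$ and $0<k<J$, divide $\mathbb R^D$ into at most $CJ^{2D}$ faces. On each face every $p_j$ varies by at most $1/J$, which proves (S1).

For (S2), take $w_j=a_j/H$. By (R1) and (R2), the derivative of $\eta\mapsto m(p(\eta))$ satisfies

$$\frac1{HJ}\sum_jp_j(1-p_j)a_ja_j^{\mathsf T}\succeq cI_D\qquad\text{on }[-1,1]^D.$$

The map is therefore injective on the cube, with Jacobian bounded below. The trait distribution has bounded density there and gives the cube mass at least $c$. This proves (S2).

Now let $Q\in\mathcal U_S$ with $S\ge1$, and let $\Gamma\subset\mathbb R^D$ be the set of its true subscore vectors. By Lemma 2.1(b), $\Gamma$ is covered by $S/r+1$ balls of radius $r$. For $r\le1$, its $2r$-neighborhood thus has volume at most $CSr^{D-1}$. Taking $r=cS^{-1/(D-1)}$ with a small constant, (S2) gives

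$$\Pr\bigl\{\operatorname{dist}(m(p(\eta)),\Gamma)\ge2r\bigr\}\ge\gamma:=\frac1{2\kappa}.\tag{A.3}$$

*Proof of Theorem 3.1(i).* Let $S=c_1(JL)^{(D-1)/2}$, where $c_1$ is small, and suppose that $Q\in\mathcal U_S$.

Take a probability density $\phi$ whose Fourier transform is supported in $[-1,1]^D$, such as a product of Fejér kernels. Choose a constant $R_0$ such that $\phi$ has mass at most $\gamma/8$ outside the ball of radius $R_0$. Put $K=R_0/r$, and let $g$ be the convolution of $\mathbf 1\{\operatorname{dist}(\cdot,\Gamma)\ge r\}$ with $K^D\phi(K\,\cdot)$.

Then $0\le g\le1$. Also, $g\le\gamma/8$ on $\Gamma$, and $g\ge7/8$ at distance at least $2r$ from $\Gamma$. By (A.3), the means of $g(m(p))$ under the two models differ by at least $3\gamma/4$.

Bernstein's inequality for bounded functions with spectrum in $[-K,K]^D$ gives $\sup|\partial^\alpha g|\le K^{|\alpha|}$. For small $c_1$, we have $4DK^2/J\le L/2$, and hence $K\le J/\log^{3/2}J$. By (S1) and Lemma 2.1(b), the probability vectors of both models are covered by $J^\kappa+JS+1$ unit $\ell_1$ balls. This number is polynomial in $J$.

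Theorem 3.2 now supplies one statistic with $|f|\le e^{L/2}$ and $E_Pf-E_Qf\ge\gamma/2$. Therefore

$$d(P,Q)\ge\frac\gamma4e^{-L/2}>e^{-L}$$

once $L\ge C$. ∎

*Proof of Theorem 4.1(i).* Let $T=m(\mathbf X)$. By Hoeffding's inequality, there is $\lambda=\lambda(D)>0$ such that $E_{P_p}\exp(\lambda J|T-m(p)|^2)\le2$ for every $p$. Hence $E_Q\exp(\lambda J\operatorname{dist}(T,\Gamma)^2)\le2$. The variational inequality $\mathrm{KL}(P\|Q)\ge E_Ph-\log E_Qe^h$ gives

$$\mathrm{KL}(P\|Q)\ge\lambda J\,E_P\operatorname{dist}(T,\Gamma)^2-\log2.$$

We have $\operatorname{dist}(T,\Gamma)^2\ge\frac12\operatorname{dist}(m(p),\Gamma)^2-|T-m(p)|^2$ and $E|T-m(p)|^2\le1/(4J)$. By (A.3), the divergence is at least $cJS^{-2/(D-1)}-C$. The last constant is absorbed when $S$ is at most a sufficiently small multiple of $J^{(D-1)/2}$. ∎

### A.3 Joining Lines into One Ability Path

The next lemma uses the familiar approximation of a maximum by a log-sum of exponentials (see Calafiore et al., 2020). Part (b) also controls derivatives, so that PRM holds between the lines as well as along them.

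**Lemma A.1 (joining lines).** Let $B_1,\ldots,B_n:\mathbb R\to\mathbb R^J$ be affine, and let $\varepsilon>0$.

(a) There are MiRM items with $2n$ microstates each, and disjoint intervals $[t_k-1,t_k+1]$, such that $|A_j(\theta)-B_{kj}(\theta-t_k)|\le\varepsilon$ on the $k$th interval for every $j$.

(b) Let $J\ge6$, and designate two distinct items $j_k^-,j_k^+$ for each $k$. There are MiRM items with at most $30n$ microstates each that satisfy PRM, and $n+2$ disjoint intervals of length 2 inside an interval of length $Cn$, with the following properties.

- On the $k$th interval, $A_{j_k^-}\le-1/\varepsilon$ and $A_{j_k^+}\ge1/\varepsilon$. All other items satisfy the bound in (a).
- On the two extra intervals, $A_1\le-1/\varepsilon$ and $A_1\ge1/\varepsilon$, respectively. All other logits lie in $[-2,2]$.

*Proof.* Among the functions $\ell_k(\theta)=k\theta-5k^2$, the $k$th is largest on $[10k-5,10k+5]$. For (a), take $t_k=10k$ and

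$$Z_j^+=\sum_ke^{M\ell_k(\theta)+B_{kj}(\theta-10k)},\qquad Z_j^-=\sum_ke^{M\ell_k(\theta)},$$

and let $M$ be large.

For (b), use slots $k=0,\ldots,n'$, where $n'=2n+2$. Relabel the given maps and item pairs so that they occupy slots $2,4,\ldots,2n$. Fill the other slots as follows.

- Slot 0 has $(j_0^-,j_0^+)=(1,2)$ and $B_{0j}(t)=t+10$.
- Slot $n'$ has $(j_{n'}^-,j_{n'}^+)=(2,1)$ and $B_{n'j}(t)=t-10$.
- Each odd slot has $B_k=0$ and two items used by neither neighbor.

In the rest of this proof, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ with everything else fixed.

**Ramps.** Let $\psi_\lambda$ vanish outside $[-6,8]$ and linearly interpolate the values $0,12\lambda,\sqrt M,0$ at $-6,6,7,8$. In slot $k$, assign the *upper ramp* $\psi_{M^{k+1}}(\theta-10k)$ to item $j_k^+$. Assign the *lower ramp* $-\psi_{M^{n'-k+1}}(10k-\theta)$ to item $j_k^-$. For the lower ramp of slot 0 and the upper ramp of slot $n'$, replace $\psi_\lambda(t)$ by $\lambda\max(t+6,0)$.

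Let $h_j$ be the sum of the ramps assigned to item $j$. Write $h_j=h_j^+-h_j^-$, where these convex piecewise linear functions carry its upward and downward kinks, respectively. Define

$$F_j^+=\max_k\{\sqrt M\,\ell_k(\theta)+B_{kj}(\theta-10k)\}+h_j^+,\qquad F_j^-=\max_k\sqrt M\,\ell_k(\theta)+h_j^-.$$

Let $Z_j^\pm$ be the sum of the exponentials of the affine pieces of $F_j^\pm$. There are at most $6(n'+1)\le30n$ pieces per item.

**Smoothing.** For large $M$, every kink of $F_j^\pm$ raises its slope by at least $\sqrt M/2$, and all slopes are $O(M^{n'+1})$. The kinks of the two maxima lie within $o(1)$ of the points $10k+5$, for $0\le k<n'$.

Put $W=[\theta-\frac14,\theta+\frac14]$. An affine piece that is not active anywhere in $W$ lies at least $\sqrt M/8$ below $F_j^\pm$ at $\theta$. Its weight is therefore negligible, even after multiplication by a slope. Uniformly in $\theta$, we obtain two facts:

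- $\log Z_j^\pm-F_j^\pm$ is $O(1)$, and it is $o(1)$ if $W$ contains no kink.
- $(\log Z_j^\pm)'$ is within $o(1)$ of the interval spanned by the slopes of $F_j^\pm$ on $W$.

The first fact gives the required logits on $[10k-1,10k+1]$ for $k=2,4,\ldots,2n$. It also gives them on the extra intervals $[-11,-9]$ and $[10n'+9,10n'+11]$.

The kinks of $h_j$ are at integers, so $W$ contains at most one. On $[-5,10n'+5]$, the two facts therefore give

$$A_j=h_j+O(1),\qquad A_j'\ge\min_Wh_j'-O(\sqrt M).\tag{A.4}$$

**Verification of PRM.** Outside $[-5,10n'+5]$, every ramp is nondecreasing on $W$, and the two maxima are affine on $W$ with slope difference 1. Thus $A_j'\ge1-o(1)$ for every item, and (2.1) holds.

Now let $\theta\in[10k-5,10k+5]$. Item $j_k^+$ carries only its own ramp on $W$. By (A.4), it has $p_j\ge1/2$ and $A_j'\ge M^{k+1}-O(\sqrt M)$. Only two ramps can decrease on $W$.

- The upper ramp of slot $k-1$ has slope at least $-12M^k$.
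- The lower ramp of slot $k+1$ has slope $-\sqrt M$ on $[10k+2,10k+3]$ and falls steeply on $[10k+3,10k+4]$. If $W$ meets the steep part, its item has $h_j(\theta)\le-\frac34\sqrt M$. Then $p_j=O(e^{-3\sqrt M/4})$, so $p_jA_j'\ge-o(1)$.

Hence

$$\sum_jp_jA_j'\ge\tfrac12M^{k+1}-12M^k-O(\sqrt M)>0.$$

Replacing $\theta$ by $10n'-\theta$ and changing the signs of all logits exchanges upper and lower ramps and preserves (A.4). The same argument then gives $\sum_j(1-p_j)A_j'>0$. ∎

### A.4 Upper Bounds in Total Variation

Write $\eta=(x,y)$, with $x\in\mathbb R$ and $y\in\mathbb R^{D-1}$. Let $\Pi_K$ be the polynomials in $y$ of degree at most $2K$ in each coordinate.

**Lemma A.2 (polynomial approximation).** Assume (R1). Let $R\ge1$, and let $K$ be an integer with $1\le K\le JR$. For every $x$ and every event $E$, the function $y\mapsto P_{p(x,y)}(E)$ is within $C\exp\{-cK^2/(JR^2)\}$ of a member of $\Pi_K$, uniformly on $[-R,R]^{D-1}$.

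*Proof.* At a complex logit $u+iv$ with $|v|\le1$,

$$|p_j|+|1-p_j|=\frac{1+e^u}{|1+e^{u+iv}|}\le\frac1{\cos(v/2)}\le e^{v^2}.$$

Substitute $y_l=R\cos t_l$, and let one $t_l$ have imaginary part of size at most $s\le1/(2HR)$. Every logit then has imaginary part of size at most $2HRs$. The probability of $E$ is therefore analytic in this strip and bounded by $\exp(4H^2R^2Js^2)$.

We use the following theorem of Akhiezer (1956). A real $2\pi$-periodic function that is analytic and bounded by $B$ on $|\operatorname{Im}t|<s$ is within $3Be^{-Ks}$ of a trigonometric polynomial of degree $K$. With $s=K/(8H^2R^2J)$, the error in one coordinate is at most $3\exp\{-K^2/(16H^2R^2J)\}$.

Apply the de la Vallée Poussin operator in each coordinate. It has norm at most 3, reproduces degree $K$, returns degree at most $2K$, and preserves evenness. Telescoping over the coordinates gives the required member of $\Pi_K$. ∎

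**Lemma A.3 (positive quadrature with common nodes).** Assume (R3). For every integer $K\ge1$, there are at most $CK^{D-1}$ points $y_i\in[-1,1]^{D-1}$ and measurable weights $\omega_i(x)\ge0$ such that

$$\sum_i\omega_i(x)q(y_i)=\int q(y)\pi(x,y)\,dy\qquad(q\in\Pi_K,\ |x|\le1).$$

*Proof.* We follow the duality method of Mhaskar et al. (2001). A univariate polynomial of degree at most $2K$ satisfies the Bernstein and Markov inequalities in $L^1[-1,1]$ (DeVore & Lorentz, 1993):

$$\|\sqrt{1-y^2}\,q'\|_1\le CK\|q\|_1,\qquad\|q'\|_1\le CK^2\|q\|_1.$$

Divide $[-1,1]$ into $MK$ intervals by taking the cosines of equally spaced angles. The interval containing $y$ has length at most $C\{\sqrt{1-y^2}/(MK)+(MK)^{-2}\}$. Replacing $q$ by its midpoint value on each interval thus changes it by at most $(C/M)\|q\|_1$ in $L^1$.

Apply this replacement one coordinate at a time. It turns $q\in\Pi_K$ into the step function $\bar q$ equal to $q(y_i)$ on the product cell centered at $y_i$. For a large constant $M$, we obtain $\|q-\bar q\|_1\le H^{-2}\|\bar q\|_1$.

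Let $\omega_i^0$ be the integral of $\pi(x,\cdot)$ over cell $i$. By (R3),

$$\Bigl|\int q(y)\pi(x,y)\,dy-\sum_i\omega_i^0q(y_i)\Bigr|\le H\|q-\bar q\|_1\le\sum_i\omega_i^0|q(y_i)|.$$

By the Hahn–Banach theorem, the functional inside the absolute value equals $\sum_i\beta_i\omega_i^0q(y_i)$ for some $|\beta_i|\le1$. The weights $(1+\beta_i)\omega_i^0$ are nonnegative and exact. Choosing the nonnegative solution of least Euclidean norm makes the weights measurable in $x$. ∎

*Proof of Theorem 3.1(ii).* Take $K=\lceil C\sqrt{JL}\rceil\le J$, and define the probability distribution

$$P'=\sum_i\int_{-1}^1\omega_i(x)P_{p(x,y_i)}\,dx.$$

Lemmas A.2 and A.3 give $d(P,P')\le Ce^{-cK^2/J}\le e^{-L}/3$. There are $n\le C(JL)^{(D-1)/2}$ lines, and the logits are affine in $x$ on each. Apply Lemma A.1(a), with prior density $\omega_i(\theta-t_i)$ on the $i$th interval. For small $\varepsilon$, the resulting MiRM is within $e^{-L}/3$ of $P'$.

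For a normal test, first condition every trait on $[-R,R]$, where $R=C\sqrt L$. This changes the response distribution by at most $e^{-L}/3$. The traits remain independent, so Lemma A.3 can be replaced by the product of $(K+1)$-point Gauss rules for the truncated normal law. These rules have positive weights and are exact on $\Pi_K$. Taking $K=\lceil CR\sqrt{JL}\rceil\le JR$ and rescaling $x$ gives $n\le C(JL^2)^{(D-1)/2}$. ∎

For the next two proofs, choose a constant $\zeta<1$ such that $1-\zeta\le p_j(\eta)\le\zeta$ on the cube. For $r\ge2$ and $z\in\{0,1\}$, define the disjoint events

$$E_{r,z}=\{X_1=\cdots=X_{r-1}=z,\ X_r=1-z\}.$$

At every $\eta$, the event $E_{r,z}$ has probability at most $\zeta^r$. The complement of their union over $r\le r_0$ has probability at most $2\zeta^{r_0}$.

*Proof of Theorem 3.1(iii).* Take $r_0=\lceil CL\rceil\le J$. Conditioning $P'$ on that union changes it by at most $e^{-L}/3$. The conditioned law is a mixture, indexed by $(i,r,z,x)$, of product laws. In each, the first $r$ responses are fixed and the other logits are affine in $x$.

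Approximate the fixed responses by constant logits of large absolute value. This gives at most $2nr_0$ lines. On each line, items 1 and $r$ have opposite prescribed responses and can serve as the designated items. Lemma A.1(b), with the corresponding prior, completes the proof. ∎

### A.5 The Likelihood Upper Bound

*Proof of Theorem 4.1(ii).* Let $K$ be an integer with $1\le K\le\sqrt J$. Let $r_0\ge2$ be the least integer with $\zeta^{r_0}\le K^{-2}$, so that $r_0\le C\log(2K)\le J$.

For $2\le r\le r_0$, put $K_r=\lceil K\zeta^{r/4}\rceil$ and divide $[-1,1]^{D-1}$ into $K_r^{D-1}$ equal cubes. For each $(r,z)$ and each cube center $y$, take the line of true logits at $(x,y)$. Designate items 1 and $r$, with signs that agree with $E_{r,z}$. The number of lines is

$$n=2\sum_{r=2}^{r_0}K_r^{D-1}\le CK^{D-1}.$$

Apply Lemma A.1(b) with $\varepsilon=1/J$. Rescale ability by an increasing affine map so that all $n+2$ intervals lie in $[-1,1]$ and have length at least $c/n$. This preserves the state counts and PRM. Let $Q$ be the resulting model with the standard normal prior.

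On an interval belonging to $(r,z)$, each designated item gives its prescribed response with probability at least $1/2$. The errors in the other logits change a pattern probability by a factor of at most $e$. Since the prior density is bounded below on $[-1,1]$,

$$Q(\mathbf X)\ge\frac cn\sum_y\int_{-1}^1P_{p(x,y)}(\mathbf X)\,dx\qquad(\mathbf X\in E_{r,z}).$$

Let $\eta^{(r)}$ be $\eta$ with its last $D-1$ coordinates rounded to their cube center. Put $P^{(r)}=\int P_{p(\eta^{(r)})}\pi(\eta)\,d\eta$. Since $\pi\le H$, the last inequality implies that, on $E_{r,z}$,

$$Q\ge\frac{cK_r^{D-1}}{n}P^{(r)}\ge e^{-Cr}P^{(r)}.$$

The log-sum inequality now gives

$$\sum_{\mathbf X\in E_{r,z}}P\log\frac PQ\le Cr\zeta^r+\int\pi(\eta)\sum_{\mathbf X\in E_{r,z}}P_{p(\eta)}\log\frac{P_{p(\eta)}}{P_{p(\eta^{(r)})}}\,d\eta.$$

Given $\eta$ and $E_{r,z}$, the first $r$ responses contribute at most $Cr$ to the log ratio. Each remaining response contributes a Bernoulli divergence of at most $CK_r^{-2}$, because its logit changes by at most $C/K_r$. The right side is therefore at most

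$$C\zeta^r(r+JK_r^{-2})\le C\bigl(r\zeta^r+JK^{-2}\zeta^{r/2}\bigr).$$

Summing over $(r,z)$ gives $C(1+JK^{-2})$.

The remaining patterns have probability at most $2K^{-2}$. The two extra intervals give every pattern $Q(\mathbf X)\ge(c/n)e^{-CJ}$, and $n$ is polynomial in $J$. These patterns thus contribute at most $CJK^{-2}$.

Hence $\mathrm{KL}(P\|Q)\le CJK^{-2}$. For $S\ge C$, we can choose $K$ of order $S^{1/(D-1)}$ with $30n\le S$. ∎

### A.6 The Testing Boundary

*Proof of Theorem 3.3.* For (ii), apply Theorem 3.1(ii) with $L=2\log N$. It gives $Q\in\mathcal M_S$ with $d(P^{\otimes N},Q^{\otimes N})\le Ne^{-L}=1/N$.

For (i), it suffices to treat $\mathcal U_S$. We use the comparison sets of Yatracos (1985). Put $\varepsilon=N^{-\beta}$ for a small constant $\beta$, and assume $N\ge J^{1/\beta}$, so that $\varepsilon\le1/J$. Note also that $S\le J^{D-1}$.

Every law in either hypothesis is within $\varepsilon$ of a mixture of at most $\varepsilon^{-C}$ product laws. For the null, use Lemma 2.1(b) with $r=\varepsilon/J$. For the alternative, use a grid on the cube and the bound $|p(\eta)-p(\eta')|_1\le HJ|\eta-\eta'|$.

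Rounding the success probabilities and mixture weights produces a finite family $\mathcal F$ that contains a $3\varepsilon$-approximation to every such law. It satisfies $\log|\mathcal F|\le\varepsilon^{-C_1}$, where $C_1$ does not depend on $\beta$.

Let $\mathcal A$ consist of the sets $\{\mathbf X:F(\mathbf X)>F'(\mathbf X)\}$ for $F,F'\in\mathcal F$. Take $\beta=1/(2C_1+4)$. By Hoeffding's inequality, the empirical law is within $\varepsilon$ of the true law on all these sets, except with probability

$$2|\mathcal F|^2e^{-2N\varepsilon^2}\le1/N.$$

Accept the null if some $Q\in\mathcal U_S$ is within $\varepsilon$ of the empirical law on all sets in $\mathcal A$. The level is at most $1/N$.

Suppose that the true law $P$ is regular, the empirical bound holds, and some $Q$ is accepted. Let $F,F'\in\mathcal F$ approximate $P,Q$. Their comparison set gives $d(F,F')\le8\varepsilon$, and hence $d(P,Q)\le14\varepsilon$. Theorem 3.1(i), with $L=\log\{1/(14\varepsilon)\}\ge c\log N$, forces $V(Q)\ge c(J\log N)^{(D-1)/2}$. This contradicts $V(Q)\le S$ when the constant in (i) is small. ∎

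### A.7 Latent Classes and Testlets

*Proof of Proposition 5.1.* For (a), truncate each class's prior to a sufficiently long interval and rescale that interval to $[-1,1]$. Each class is then one line in Lemma A.1(a). For (c), use one constant line per response pattern, with logits of large absolute value and the appropriate signs.

For (b), a grid in $\eta$ places $P$ within $1/8$ of a mixture of at most $(CJ)^D$ conditional laws $P_a$. Lemma 2.1(b) places $Q$ within $1/8$ of a mixture of at most $8JV(Q)+1$ product laws $Q_b$.

The covariances of two laws on $\{0,1\}^2$ differ by at most three times their distance. Each dependent pair is therefore at distance at least $1/(3H)$ from every independent pair. Their Hellinger affinity is at most $(1-1/(9H^2))^{1/2}$, and affinities multiply over the $J/2$ pairs.

If $d(P,Q)\le1/2$, the two finite mixtures overlap in mass at least $1/4$. Thus

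$$\frac14\le\sum_{a,b}\sum_{\mathbf X}\sqrt{P_a(\mathbf X)Q_b(\mathbf X)}\le(CJ)^D\bigl(8JV(Q)+1\bigr)\Bigl(1-\frac1{9H^2}\Bigr)^{J/4}.$$

For large $J$, this gives $V(Q)\ge e^{cJ}$. ∎
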